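# A Short Proof of Threshold Robustness for the Median-Interpolating Pyramid Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Yu showed that the de-noising thresholds of their median-interpolating pyramid transform are asymptotically independent of the noise law at scales $j\le\theta J$, for $3^J$ samples and fixed $\theta<1$. Their theorem concerns symmetric laws whose quantile functions have a common slope at $1/2$ and a common bound on the second derivative in a fixed neighborhood of $1/2$. In this paper we prove it in a few lines, from the inequality $1-e^{-x}\le x$ and one use of Taylor's formula. The proof gives an explicit error bound. A separate example shows that, uniformly over this class of laws, the bound has the right order and identifies the exact range of scales.

## 1. Introduction

Multiscale de-noising starts from observations

$$y_i=f(i/n)+z_i,\qquad i=0,\dots,n-1, \tag{1}$$

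where the $z_i$ are i.i.d. with law $F$. The data are transformed, and coefficients small enough to be explained by noise are discarded. For Gaussian noise an orthogonal wavelet transform serves well [3]. For heavy-tailed noise, Donoho and Yu [4, 5] proposed the Median-Interpolating Pyramid Transform (MIPT), which is built from medians of triadic blocks. Their thresholds are defined in terms of $F$. Theorem 1 of [4] says that, for suitably regular and normalized symmetric laws, this dependence disappears at coarse scales as $n$ grows.

In this paper we prove that theorem in full. Write $n=3^J$, and let $N$ be the number of samples in a block. Three things keep the argument short:

- The factor $2J3^J$ in the threshold formula is bounded by a pure exponential before its $N$-th root is taken. One inequality, valid at every scale, then makes asymptotic analysis of the formula unnecessary.
- Only the difference of two quantile functions is expanded, so neither threshold has to be evaluated.
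- The single number $J/\sqrt N$ controls both the validity of the expansion and its error.

The proof needs no preliminary lemma, no case distinction and no probability estimate.

The idea that coarse-scale thresholds see only the behavior of $F^{-1}$ near $1/2$ belongs to Donoho and Yu. They state it in [4] and defer the proof to the longer work [5]. As we recall it, that proof also uses a Taylor expansion at $1/2$, and we claim no novelty for this step. We have not had the text of [5] at hand, so we cannot offer a line-by-line comparison with it.

The closest later work known to us is that of Brown, Cai and Zhou [1]. Under a local Lipschitz condition on a density that is positive at the median, they use moderate deviation estimates to couple the normalized sample median to a standard Gaussian $Z$. Their error is $O((1+Z^2)/\sqrt N)$ for $|Z|$ up to a small multiple of $\sqrt N$, which has the order of our bound when $Z^2$ is of order $J$. That deeper result describes the distribution of the median itself, and we do not use it.

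## 2. Thresholds for MIPT De-Noising

In this section we define the thresholds and the class of noise laws. Nothing else about the transform enters the theorem.

Throughout, $J\ge1$ and $0\le j\le J$ are integers, and $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. A block at scale $j$ holds

$$N=3^{J-j}$$

samples. The Donoho–Yu threshold for the $L^2$-normalized coefficients at that scale is

$$t_j^F=\sqrt N\,F^{-1}\!\left(\tfrac12+\delta\right),\qquad 
\delta=\frac12\sqrt{1-\left(\frac1{2J3^J}\right)^{2/N}}. \tag{2}$$

This is rule (8) of [4]. That display is illegible in our copy, so we give it in the form we recall from [5]. In Section 4 we rederive it (P1) and show that its particular constants do not matter for the theorem (P2).

Given $M>0$ and $0<\eta<1/2$, let $\mathcal C(M,\eta)$ consist of the laws $F$, symmetric about $0$, such that

$$(F^{-1})'(\tfrac12)=\sqrt{2\pi},\qquad 
|(F^{-1})''(p)|\le M\quad\text{for } |p-\tfrac12|\le\eta .$$

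Symmetry is a standing assumption in this part of [4]. It gives $F^{-1}(\frac12)\le0\le F^{-1}(p)$ for $p>\frac12$. By continuity at $\frac12$, every $F$ in the class therefore has $F^{-1}(\frac12)=0$.

## 3. Comparison of Thresholds

Two quantile functions from the class agree to first order at $1/2$, and (2) evaluates them at distance $\delta$ from that point. So all we need is a bound on $\delta^2$.

**Theorem 1** (Donoho and Yu). *Let $M>0$, $0<\eta<1/2$, $\epsilon>0$ and $0<\theta<1$. There is a $J^*=J^*(\epsilon,\theta,M,\eta)$ such that, for all $J\ge J^*$ and all $F_1,F_2\in\mathcal C(M,\eta)$,*

$$\max_{j\le\lfloor\theta J\rfloor}\,\bigl|t_j^{F_1}-t_j^{F_2}\bigr|\le\epsilon .$$

**Proof.** Since $2J3^J\le 6^J\le e^{2J}$ and $1-e^{-x}\le x$,

$$\delta^2\le\tfrac14\bigl(1-e^{-4J/N}\bigr)\le J/N. \tag{3}$$

The function $g(u)=F_1^{-1}(\frac12+u)-F_2^{-1}(\frac12+u)$ has $g(0)=g'(0)=0$, and $|g''|\le2M$ on $[0,\eta]$. If $J/\sqrt N\le\eta$, then $\delta\le\eta$ by (3), and Taylor's formula with Lagrange remainder gives

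$$\bigl|t_j^{F_1}-t_j^{F_2}\bigr|=\sqrt N\,|g(\delta)|\le\sqrt N\,M\delta^2\le \frac{MJ}{\sqrt N}. \tag{4}$$

For every $j\le\theta J$ we have $J/\sqrt N\le J\,3^{-(1-\theta)J/2}$. The right side tends to $0$, so it suffices to choose $J^*$ such that it is at most $\min(\eta,\epsilon/M)$ for all $J\ge J^*$. ∎

## 4. Further Properties

The proof of Theorem 1 is complete, and it uses nothing from this section. We record four related facts.

**P1. Origin of the Rule.** *If $z_1,\dots,z_N$ are i.i.d. with a law $F$ symmetric about $0$, then*

$$P\bigl(\sqrt N\,|\mathrm{med}(z_1,\dots,z_N)|>t_j^F\bigr)\le 3^{-J}/J .$$

This is the classical Chernoff bound [2] for a binomial majority. Write $z_i=F^{-1}(U_i)$ with the $U_i$ independent and uniform on $(0,1)$, and put $p=\frac12+\delta$. If the median exceeds $F^{-1}(p)$, then the set $\{i:U_i>p\}$ has some size $k>N/2$. There are at most $2^N$ such sets, and each occurs with probability $(1-p)^kp^{N-k}\le(p(1-p))^{N/2}$. The upper tail therefore has probability at most

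$$(4p(1-p))^{N/2}=(1-4\delta^2)^{N/2}=\frac1{2J3^J}.$$

Since $N$ is odd and $F$ is symmetric, the lower tail obeys the same bound. Solving the last equality for $\delta$ gives (2). Thus the rule holds each block median to the error level $3^{-J}/J$ which, up to a constant, is prescribed in [4].

**P2. Other Error Levels.** *Fix $K\ge1$. Theorem 1 remains true, with $J^*$ depending also on $K$, if $2J3^J$ in (2) is replaced by any number in $[1,e^{2KJ}]$.*

Indeed, (3) becomes $\delta^2\le KJ/N$, and the rest of the proof applies with $KJ/\sqrt N$ in place of $J/\sqrt N$.

**P3. Exact Range of Scales.** *Fix $M$ and $\eta$, and let $\Delta_{j,J}$ be the supremum of $|t_j^{F_1}-t_j^{F_2}|$ over $F_1,F_2\in\mathcal C(M,\eta)$. Then*

$$\Delta_{j,J}\ge\frac{M}{6\pi}\min\Bigl(1,\frac J{\sqrt N}\Bigr). \tag{5}$$

*Consequently, for any integer cutoffs $0\le j_1(J)\le J$, as $J\to\infty$,*

$$\max_{j\le j_1(J)}\Delta_{j,J}\to0
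\quad\Longleftrightarrow\quad 
J-j_1(J)-2\log_3J\to\infty. \tag{6}$$

To prove (5), put $\omega=\pi/\delta$ and define, for $|u|<\frac12$,

$$F_1^{-1}(\tfrac12+u)=\sqrt{2\pi}\,u+\frac M{\omega^2}(\omega u-\sin\omega u),\qquad 
F_2^{-1}(\tfrac12+u)=\sqrt{2\pi}\,u .$$

Both right sides are smooth, odd and strictly increasing in $u$, so they define symmetric laws. Both have slope $\sqrt{2\pi}$ at $u=0$, and their second derivatives are $M\sin\omega u$ and $0$. Hence $F_1,F_2\in\mathcal C(M,\eta)$, and

$$t_j^{F_1}-t_j^{F_2}=M\sqrt N\,\delta^2/\pi .$$

From $2J3^J\ge e^J$ and $e^{-x}\le1/(1+x)$ for $x\ge0$ we get

$$\delta^2\ge\frac{J}{2(N+2J)}\ge\frac16\min\Bigl(1,\frac JN\Bigr).$$

Since $N\ge1$, this proves (5). Finally, $J/\sqrt N=3^{-(J-j-2\log_3J)/2}$ increases with $j$, so (4) and (5) together give (6).

**P4. Gaussian and Cauchy Noise.** The standard Gaussian quantile function and the Cauchy quantile function $\sqrt{2/\pi}\,\tan\bigl(\pi(p-\frac12)\bigr)$ are smooth on $(0,1)$, with slope $\sqrt{2\pi}$ at $\frac12$. For any $\eta<\frac12$, both laws therefore lie in $\mathcal C(M,\eta)$ once $M$ is large enough. By (4), their thresholds differ by at most $MJ\,3^{-(J-j)/2}$ at every scale where $J\,3^{-(J-j)/2}\le\eta$.
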